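\documentclass[a4paper, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Frequency hopping can increase anti-jamming resilience under list decoding and against informed jammers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sender of power $\Gamma$ uses one of $K$ subbands per time slot, and a jammer of power $\Lambda$ uses $J$ of them. The receiver observes all subbands in additive noise of finite variance and shares no randomness with the sender. For unique decoding and a jammer ignorant of the message, capacity is known to be positive exactly if $\Lambda<\Gamma$, with or without hopping. We show that with any list size $L$, capacity is positive for $\Lambda<\theta\Gamma$ and zero for $\Lambda>\theta\Gamma$, where $\theta$ is an explicit function of $K,J,L$. A single subband gives $\theta=L$, whereas hopping gives $\theta=L^2$ if $L=J<K$ and $\theta=\infty$ if $J<\min\{L,K\}$. For noise of finite differential entropy, we determine the capacity everywhere below the threshold. It can lie strictly between zero and the common randomness assisted capacity. We also find the threshold for unique decoding against a jammer who knows the message. Hopping doubles it if $J=1<K$ and leaves it unchanged otherwise.
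\end{abstract}

\section{Introduction}

The usual argument for frequency hopping (FH) is that a jammer cannot hit a signal whose frequency it cannot predict. This presupposes a secret hopping pattern, which two parties meeting for the first time do not have \cite{SPCC}. Without a secret, the pattern can still be made to depend on the message, but the jammer can then imitate the sender \cite{ZL}.

Wiese and Papadimitratos \cite{WP} modeled this situation as an Arbitrarily Varying Channel (AVC). Their main theorem states that capacity is positive precisely when the sender power $\Gamma$ exceeds the jammer power $\Lambda$, and that common randomness is of no use in that case. The same threshold governs a single additive channel \cite{CN91,Cs} and parallel Gaussian channels \cite{PS}. Neither the number $K$ of subbands nor the number $J$ which the jammer can occupy has any influence on it.

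A classical remedy against imitation is to let the receiver output a list of $L$ messages. For finite AVCs without constraints, the list capacity was found in \cite{BNP,Hu}. Constraints were added by Sarwate and Gastpar \cite{SG}. Zhang, Jaggi and Budkuley \cite{ZJB} characterized the smallest useful list size of a finite constrained AVC by an optimization problem. They also gave a lower bound on the list capacity, which they showed to be tight under a combinatorial conjecture. The closest result for continuous alphabets is that of Hosseinigoki and Kosut \cite{HK}: on one Gaussian subband, the list capacity equals the common randomness assisted capacity if $\Lambda<L\Gamma$ and vanishes if $\Lambda>L\Gamma$.

In this paper we extend the theorem of \cite{WP} to all list sizes. We find the threshold for $\Lambda/\Gamma$ in closed form, for all $K,J,L$ and all noise distributions admitted in \cite{WP}. Below the threshold we obtain a single-letter capacity formula, whose converse requires the noise to have finite differential entropy. The threshold point itself is decided only for $L=1$ and for $L=J<K$.

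It turns out that the irrelevance of $J$ and $K$ is peculiar to $L=1$. To overflow the list, the jammer has to send $L$ codewords at once. If $J<\min\{L,K\}$, it lacks the subbands to do so, and a fixed positive rate survives every jammer power. If $L=J<K$, it can send the codewords, but has no subband left with which to cancel their mean. A sender using biased symbols then raises the threshold from $L$ to $L^2$.

The capacity formula also adds something for $L=1$. It confirms the equality with the common randomness assisted capacity stated in \cite{WP} when the noise is symmetric, and it shows that this equality can fail otherwise.

Our second theorem concerns a jammer who knows the transmitted codeword, a case left open in \cite{WP}. For finite alphabets, positivity criteria for such jammers are given in \cite{KW,WBBJ}. On a single subband, the classical threshold for unique decoding is $\Lambda=\Gamma/2$ (see \cite{Bl}). We prove that FH moves it to $\Lambda=\Gamma$ if $J=1<K$ and does not move it otherwise.

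\textit{Notation:} Logarithms are natural, and $[a]^+=\max\{a,0\}$. The standard basis of $\R^K$ is $e_1,\ldots,e_K$. A vector is \textit{$j$-sparse} if at most $j$ of its components are nonzero. We write $\|\cdot\|$ for the Euclidean norm, also on sequences $x^n\in(\R^K)^n$. The distance of two probability distributions is the total variation distance $\sup_A|P(A)-Q(A)|$.

\textit{Organization of the paper:} The model and the results are stated in Section II and proved in Sections III--VI. Section VII discusses what remains open.

\section{System model and main results}

We use the FH channel of \cite{WP}. Let $1\leq J\leq K$ and $\Gamma,\Lambda>0$. The sender alphabet $\mc X$ consists of the $1$-sparse vectors of $\R^K$, and the jammer alphabet $\mc S$ of the $J$-sparse ones. Inputs $x\in\mc X$ and $s\in\mc S$ produce the output
\[
	Y=x+s+N.
\]
The components of $N$ are independent, with mean zero and finite variance, and the noise is i.i.d.\ over time. We call the noise \textit{symmetric} if $-N$ is distributed like $N$, and \textit{regular} if $N$ has a density with finite differential entropy $h(N)$. Nondegenerate Gaussian noise has both properties. Neither is assumed unless stated.

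An \textit{$(n,\Gamma,L)$-code} consists of a message set $\mc M$, an encoder $f:\mc M\to\mc X^n$ with $\|f(m)\|^2\leq n\Gamma$ for all $m$, and a decoder $\varphi$ mapping every output sequence to a set of at most $L$ messages. The jammer picks a sequence from $\mc J_\Lambda=\{s^n\in\mc S^n:\|s^n\|^2\leq n\Lambda\}$. With
\[
	e(m,s^n)=\Prob[m\notin\varphi(f(m)+s^n+N^n)],
\]
the average and the maximal error are
\[
	\sup_{s^n\in\mc J_\Lambda}\frac1{|\mc M|}\sum_{m}e(m,s^n)
	\quad\text{and}\quad
	\max_m\sup_{s^n\in\mc J_\Lambda}e(m,s^n).
\]
The \textit{list capacity} $C_L(\Gamma,\Lambda)$ is the supremum of $\liminf\frac1n\log|\mc M|$ over sequences of $(n,\Gamma,L)$-codes with vanishing average error. Thus $C_1$ is the capacity studied in \cite{WP}. Taking $L=1$ and the maximal error defines $C_{\max}(\Gamma,\Lambda)$. Here the jammer is \textit{informed}: its sequence may depend on the message, and hence on the whole codeword. Finally, the \textit{common randomness assisted capacity} $C_r(\Gamma,\Lambda)$ is defined like $C_1$, except that the code is random and the expectation over the code is taken before the supremum over $s^n$.

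An \textit{input distribution} $P$ is the distribution of a pair $(U,X)$ with finitely many values, where $X\in\mc X$ and $U$ is a time-sharing variable. Set $\mu_u=\E[X|U=u]$ and
\[
	I(P,\Lambda)=\inf_S I(X;X+S+N|U).
\]
The infimum is over $\mc S$-valued $S$ with $\E\|S\|^2\leq\Lambda$ which are conditionally independent of $X$ given $U$. Here and below, $N$ is independent of all input variables. We use two known facts about $C_r$. By \cite[Theorem 4]{Cs}, as applied in \cite[Sections III and IV]{WP},
\begin{equation}\label{eq:Cr}
	C_r(\Gamma,\Lambda)=\sup\{I(P,\Lambda):U\text{ constant},\ \E\|X\|^2\leq\Gamma\}.
\end{equation}
By \cite[Theorem 2]{WP}, $C_r(\Gamma,\Lambda)\to\infty$ as $\Gamma\to\infty$. Both facts are needed only for the corollary.

Next we define the power $\lambda(P)$ which the jammer needs in order to imitate $L$ senders, and the threshold $\theta$. If $J<\min\{L,K\}$, put $\lambda(P)=\theta=\infty$. Otherwise let
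\[
	d=\begin{cases}J-L&\text{if }L\leq J<K,\\K&\text{if }J=K.\end{cases}
\]
Let $\rho(v)$ be the minimum of $\|v+z\|^2$ over $d$-sparse $z$, that is, the sum of the $K-d$ smallest among $v_1^2,\ldots,v_K^2$. Then put
\begin{align*}
	\lambda(P)&=L\,\E\|X-\mu_U\|^2+L^2\,\E\rho(\mu_U),\\
	\theta&=L+L\max_{\nu\in\{1,\ldots,K\}}\frac{[(L-1)\nu-Ld]^+}{\nu^2}.
\end{align*}
In all cases, for $\Lambda<\theta\Gamma$ let
\[
	F_L(\Gamma,\Lambda)=\sup\{I(P,\Lambda):\E\|X\|^2\leq\Gamma,\ \lambda(P)\geq\Lambda\}.
\]

\begin{theorem}
Let $L\geq1$.
\begin{enumerate}
	\item If $\Lambda<\theta\Gamma$, then $C_L(\Gamma,\Lambda)\geq F_L(\Gamma,\Lambda)>0$. If in addition the noise is regular, then $C_L(\Gamma,\Lambda)=F_L(\Gamma,\Lambda)$.
	\item If $\Lambda>\theta\Gamma$, then $C_L(\Gamma,\Lambda)=0$. If $L=1$ or $L=J<K$, this also holds for $\Lambda=\theta\Gamma$.
\end{enumerate}
\end{theorem}

\begin{cor}
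\begin{enumerate}
	\item If $J<\min\{L,K\}$, then $C_L=C_r$ for all $\Gamma,\Lambda$, and $\inf_{\Lambda}C_L(\Gamma,\Lambda)>0$ for every $\Gamma$.
	\item Let $J\geq\min\{L,K\}$ and $\Lambda<\theta\Gamma$, and let the noise be symmetric. If $\Lambda\leq L\Gamma$, then $C_L=C_r$. If $\Lambda>L\Gamma$ and the noise is also regular, then $0<C_L<C_r$.
	\item There is an FH channel with regular, asymmetric noise such that $0<C_1<C_r$ for some $\Lambda<\Gamma$.
\end{enumerate}
\end{cor}

Against an informed jammer, FH can help even without lists.

\begin{theorem}
If $J=1<K$, then $C_{\max}(\Gamma,\Lambda)>0$ if and only if $\Lambda<\Gamma$. If $J\geq2$ or $K=1$, then $C_{\max}(\Gamma,\Lambda)>0$ if and only if $\Lambda<\Gamma/2$.
\end{theorem}

\begin{rem}
\begin{enumerate}
	\item A sender who does not hop is described by $K=J=1$, where $\theta=L$. For $J<K$, hopping strictly raises the threshold exactly if $(L-1)K>L(J-L)$. For example, with $L=2$ and $K\geq4$, the values $J=1,2,3,K$ give $\theta=\infty,\,4,\,9/4,\,2$.
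	\item For $L=1$ we have $\theta=1$. So Theorem 1 contains the positivity criterion of \cite[Theorem 1]{WP}, and the corollary contains the identity $C_1=C_r$ stated there, for symmetric noise. Symmetry is not assumed in \cite{WP}, but the Lemma of that paper uses it when replacing $X$ by $-X$. By part 3 of the corollary, it cannot simply be dropped.
	\item The case $K=J=1$ with Gaussian noise is the result of \cite{HK}. The expression $F_L$ has the shape of the finite-alphabet formulas in \cite{CN88,ZJB}. Our converse does not depend on the conjecture made in \cite{ZJB}.
\end{enumerate}
\end{rem}

\section{Proof of Theorem 2}

We begin with Theorem 2, because its proof introduces tools which will also be needed for Theorem 1. The characteristic function of the noise may have zeros, so the noise cannot in general be cancelled from an identity between distributions. The first lemma shows that this does not matter for sparsity and power.

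\begin{lem}\label{lem:cancel}
Let $V,V'$ be random vectors with finite second moments, independent of $N$, such that $V+N$ and $V'+N$ have the same distribution. Then $\E\|V\|^2=\E\|V'\|^2$. If $V$ is almost surely $J$-sparse, so is $V'$.
\end{lem}

\begin{proof}
The characteristic function of $N$ is nonzero near the origin. Hence those of $V$ and $V'$ agree near the origin, and so do their second derivatives. This gives the first claim.

Let $\mc T$ be a set of $J+1$ subbands. The number $\E\prod_{k\in\mc T}(1-\cos tV_k)$ is a linear combination of values of the characteristic function of $V$ on $\{0,\pm t\}^K$, and it is zero if $V$ is $J$-sparse. Thus for some $t_0>0$,
\[
	\E\int_0^{t_0}\prod_{k\in\mc T}(1-\cos tV'_k)\,dt=0.
\]
The integral is positive unless $V'_k=0$ for some $k\in\mc T$. As $\mc T$ was arbitrary, $V'$ is almost surely $J$-sparse.
\end{proof}

The second lemma turns incompatible hypotheses into tests. Decoding by separating hyperplanes goes back to \cite{KW}. For a finite set $\mc W$, a \textit{test function} on $\mc W\times\R^K$ is a bounded function which is Lipschitz in the second argument.

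\begin{lem}\label{lem:sep}
Let $\Pi_0,\ldots,\Pi_L$ be nonempty, convex, weakly compact sets of distributions on $\mc W\times\R^K$ with empty intersection. Then there are $\gamma>0$ and test functions $\psi_0,\ldots,\psi_L$ with $\sum_j\psi_j=0$ such that $\int\psi_j\,d\pi\geq\gamma$ for all $j$ and $\pi\in\Pi_j$.
\end{lem}

\begin{proof}
Give the space $E$ of finite signed measures the Hausdorff locally convex topology induced by the test functions. The compact convex set $\Pi_0\times\cdots\times\Pi_L$ misses the diagonal of $E^{L+1}$, which is a closed subspace. By the Hahn--Banach theorem, some functional $\sum_j\int\psi_j\,d\pi_j$ vanishes on the diagonal and has a positive minimum on the product. Evaluating it at point masses gives $\sum_j\psi_j=0$. The numbers $\min_{\pi\in\Pi_j}\int\psi_j\,d\pi$ have a positive sum. They can be made equal by adding constants with sum zero to the $\psi_j$.
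\end{proof}

All sets to which we apply this lemma arise as follows. Consider the joint distributions of a variable $W$ in a fixed finite set and an $\mc S$-valued $S$ with $\E\|S\|^2\leq\Lambda$, where the distribution of $W$ or of one of its components is prescribed. They form a convex, tight and closed set, which is therefore weakly compact. Our sets are images of such sets under continuous affine maps.

We will also use the following \textit{adjustment}. Suppose that a distribution of $(W,S)$ meets the constraints on $S$, but its marginal is at distance $\varepsilon$ from the prescribed one. Then it is within distance $\varepsilon$ of the set just described. Indeed, one can scale down the excess mass and add the missing mass at $S=0$.

\textit{Direct part.} Let $X_0,X_1$ be independent copies of a two-valued input $X$, to be chosen below. For $j=0,1$, let $\Pi_j$ be the set of distributions of $(X_0,X_1,X_j+S+N)$, where $S\in\mc S$ may depend on $(X_0,X_1)$ and $\E\|S\|^2\leq\Lambda$.

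Suppose that $\Pi_0$ and $\Pi_1$ have a common element, produced by $S_0$ and $S_1$, respectively. Condition on $(X_0,X_1)=(x_0,x_1)$. By Lemma~\ref{lem:cancel}, $S_0+x_0-x_1$ is $J$-sparse and has the same conditional second moment as $S_1$. Therefore
\begin{equation}\label{eq:paircost}
	2\Lambda\geq\E\,c(X_0,X_1),
\end{equation}
where $c(x,x')$ is the infimum of $\|s\|^2+\|s'\|^2$ over $s,s'\in\mc S$ with $s'-s=x-x'$. We now choose $X$ with $\E\|X\|^2<\Gamma$ so as to violate \eqref{eq:paircost}.

If $\Lambda<\Gamma/2$, take $2\Lambda<\Gamma'<\Gamma$ and let $X$ be uniform on $\pm\sqrt{\Gamma'}e_1$. Since $c(x,x')\geq\|x-x'\|^2/2$, we get $\E\,c(X_0,X_1)\geq\Gamma'>2\Lambda$.

If $J=1<K$ and $\Lambda<\Gamma$, take $\Gamma'<\Gamma$ and $p\in(0,1)$ with $(1-p)\Gamma'>\Lambda$, and let
\[
	X=\begin{cases}\sqrt{\Gamma'/p}\;e_1&\text{with probability }p,\\ \sqrt{\Gamma-\Gamma'}\;e_2&\text{with probability }1-p.\end{cases}
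\]
The difference of these two values $x,x'$ has two nonzero components, so $1$-sparse vectors $s,s'$ must carry one of them each. Hence $c(x,x')=\|x\|^2+\|x'\|^2\geq\Gamma'/p$, and $\E\,c(X_0,X_1)\geq2(1-p)\Gamma'>2\Lambda$.

In both cases $\Pi_0\cap\Pi_1=\emptyset$. Take $\gamma$ and $\psi_0=-\psi_1$ from Lemma~\ref{lem:sep}, and put $\varepsilon=\gamma/(4\sup|\psi_0|)$. Draw $\lceil e^{nR}\rceil$ codewords with i.i.d.\ letters distributed like $X$. For small $R>0$ and large $n$, Hoeffding's inequality and the union bound give a codebook in which all codewords meet the power constraint and all pairs have a joint type within distance $\varepsilon$ of the distribution of $(X_0,X_1)$.

Given the output $y^n$ and two messages $m_0<m_1$, say that $m_j$ beats the other one if
\[
	\frac1n\sum_{i=1}^n\psi_j(f(m_0)_i,f(m_1)_i,y_i)>0.
\]
At most one message beats all others, and the decoder outputs it. If $m_j$ is sent, then for every $s^n\in\mc J_\Lambda$ the mean of this statistic is at least $\gamma-2\varepsilon\sup|\psi_0|=\gamma/2$, by the adjustment. Its summands are independent and bounded. So $m_j$ fails a given comparison with probability at most $e^{-c'n}$, where $c'>0$ depends only on $\gamma$ and $\psi_0$. For $R<c'$ the maximal error vanishes.

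\textit{Converse.} If $\Lambda\geq\Gamma$, the jammer sends $-f(m)$, and the output does not depend on $m$. Now let $\Lambda\geq\Gamma/2$, and let $J\geq2$ or $K=1$. Among any $Kn+2$ vectors of $\R^{Kn}$, two have a nonnegative inner product \cite{Ra}. If $f(m),f(m')$ are two such codewords, then $\pm(f(m')-f(m))/2\in\mc J_\Lambda$. The jammer can thus move both to their midpoint, and the maximal error is at least $1/2$. Hence reliable codes have at most $Kn+1$ messages. This proves Theorem 2.

\section{Proof of direct part of Theorem 1}

We first explain the value of $\theta$.

\begin{lem}\label{lem:theta}
The maximum of $\lambda(P)$ subject to $\E\|X\|^2\leq\Gamma$ is $\theta\Gamma$.
\end{lem}

\begin{proof}
We may assume $\theta<\infty$. Put $\beta=\theta/L-1$, so that $0\leq\beta\leq L-1$. We claim that
\begin{equation}\label{eq:l1}
	L\rho(v)-\|v\|^2-\beta\|v\|_1^2\leq0\qquad(v\in\R^K),
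\end{equation}
where $\|v\|_1=\sum_k|v_k|$. This is clear if $d=K$. Otherwise assume $v_1\geq\cdots\geq v_K\geq0$ and put $t=v_{d+1}$. The left-hand side is at most
\[
	(L-1)\sum_{k>d}v_k^2-dt^2-\beta\Bigl(dt+\sum_{k>d}v_k\Bigr)^2.
\]
With $t$ held fixed, this is convex in each $v_k$ separately, because $\beta\leq L-1$. Its maximum over $[0,t]^{K-d}$ is therefore attained at a vertex. At a vertex with $\nu-d$ coordinates equal to $t$, its value is $t^2((L-1)\nu-Ld-\beta\nu^2)\leq0$. This proves \eqref{eq:l1}.

As $X$ is $1$-sparse, $\|\mu_u\|_1^2\leq\E[\|X\|^2|U=u]$. Thus
\begin{equation}\label{eq:lambda}
	\lambda(P)=L\,\E\|X\|^2+L\,\E\bigl[L\rho(\mu_U)-\|\mu_U\|^2\bigr]
\end{equation}
is at most $L(1+\beta)\Gamma=\theta\Gamma$. For equality, take $U$ constant. If $\beta=0$, let $X$ be uniform on $\pm\sqrt\Gamma e_1$. If $\beta>0$, let $X$ be uniform on $\sqrt\Gamma e_1,\ldots,\sqrt\Gamma e_\nu$, where $\nu$ attains the maximum in the definition of $\theta$.
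\end{proof}

Let $P^*$ be a maximizer in Lemma~\ref{lem:theta}. We need three properties of $I(P,\Lambda)$.
\begin{enumerate}
	\item[(a)] It is finite, nonincreasing and convex in $\Lambda$, since mutual information is convex in the channel. Hence it is continuous for $\Lambda>0$.
	\item[(b)] For fixed $P_U$ it is concave in $P_{X|U}$, being an infimum of concave functions.
	\item[(c)] Let $P_t$ use $P^*$ with probability $t$ and $P$ otherwise, with the choice recorded in $U$. Power and $\lambda$ are affine in $t$, and $I(P_t,\Lambda)\geq(1-t)I(P,\Lambda/(1-t))$.
\end{enumerate}

Now let $\Lambda<\theta\Gamma$. Call $P$ \textit{good} if $\E\|X\|^2<\Gamma$, $\lambda(P)>\Lambda$, and every $P_{X|U}(\cdot|u)$ gives positive mass to each point of
\[
	\mc X_0=\{0,\sqrt\Gamma e_1,\ldots,\sqrt\Gamma e_K\}.
\]
Any $P$ admitted in the definition of $F_L$, for instance $P^*$, can be made good at an arbitrarily small loss in $I(P,\Lambda)$. First use (c) and (a) to obtain $\lambda(P)>\Lambda$. Then mix every $P_{X|U}(\cdot|u)$ with a small amount of the uniform distribution on $\mc X_0$, and use (b) and the continuity of $\lambda$.

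It therefore suffices to show, for a fixed good $P$, that $I(P,\Lambda)>0$ and that every rate $0<R<I(P,\Lambda)$ is achievable. Let $\mc A$ be the support of $X$.

Let $\Pi$ be the compact set of distributions of $(U,X,Y)$, $Y=X+S+N$, occurring in the definition of $I(P,\Lambda)$. Mutual information is lower semicontinuous, so the infimum is attained. If it were zero, then given $U=u$, the distribution of $S+N$ would be invariant under the shift by $\sqrt\Gamma e_1$. This is impossible, so $I(P,\Lambda)>0$.

As in \cite{CN88,Hu}, the decoder will first collect candidates and then compare them with each other. The next two lemmas provide the tests for these steps. Fix $\delta>0$ with $R+4\delta<I(P,\Lambda)$.

\begin{lem}\label{lem:first}
There are test functions $g_1,\ldots,g_r$ such that $\sum_xP_{X|U}(x|u)e^{g_l(u,x,y)}=1$ for all $l,u,y$, and $\max_l\int g_l\,d\pi>R+4\delta$ for all $\pi\in\Pi$.
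\end{lem}

\begin{proof}
For bounded $g$, write
\[
	\hat g(u,x,y)=g(u,x,y)-\log\sum_{x'}P_{X|U}(x'|u)e^{g(u,x',y)}.
\]
Given $\pi\in\Pi$, take $g=\log(\varepsilon+\pi(x|u,y)/P_{X|U}(x|u))$ where $P_{X|U}(x|u)>0$, and $g=0$ elsewhere. Then $g$ is bounded, and $\int\hat g\,d\pi\geq I(P,\Lambda)-\log(1+\varepsilon)>R+4\delta$ for small $\varepsilon>0$.

Approximate each $g(u,x,\cdot)$ by a bounded Lipschitz function $g'(u,x,\cdot)$ in $L^1$ of the $Y$-marginal of $\pi$. Since $|\hat g-\hat g'|\leq2\max_x|g-g'|$, we obtain a test function $\hat g'$ with $\int\hat g'\,d\pi>R+4\delta$. This inequality persists in a neighborhood of $\pi$, and finitely many such neighborhoods cover $\Pi$.
\end{proof}

For $0\leq j\leq L$, let $\Pi_j$ now be the set of distributions of
\[
	(U,X_0,\ldots,X_L,X_j+S+N)
\]
with the following properties: all $X_l$ lie in $\mc A$, the pair $(U,X_j)$ has distribution $P$, $S\in\mc S$ satisfies $\E\|S\|^2\leq\Lambda$, and $X_j$ is conditionally independent of $(S,(X_l)_{l\neq j})$ given $U$. This set is of the kind described in Section III, with $W=(U,(X_l)_{l\neq j})$.

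\begin{lem}\label{lem:empty}
$\Pi_0\cap\cdots\cap\Pi_L=\emptyset$.
\end{lem}

\begin{proof}
Suppose that the distribution of $(U,X_0,\ldots,X_L,Y)$ lies in every $\Pi_j$, and let $S_j$ be the jammer input in its $j$-th representation. Fix $u$ and condition on $U=u$ throughout. Each $X_j$ is independent of the other inputs, so $X_0,\ldots,X_L$ are i.i.d.

Consider the distribution of $Y-\sum_lx_l$ given the inputs $x_0,\ldots,x_L$. By the $j$-th representation, it is the conditional distribution of $S_j-\sum_{l\neq j}x_l+N$, which does not depend on $x_j$. This holds for every $j$, so it does not depend on the inputs at all. It is thus the distribution of $Z+N$, where $Z$ is distributed like $S_0$ given that all inputs are $0$.

Consequently, given any inputs, $S_0+N$ is distributed like $Z+x_1+\cdots+x_L+N$. By Lemma~\ref{lem:cancel},
\begin{equation}\label{eq:sum}
	Z+x_1+\cdots+x_L
\end{equation}
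is almost surely $J$-sparse, simultaneously for the finitely many choices of inputs. Moreover, its second moment is the conditional second moment of $S_0$.

Let $J<K$, and consider a realization of $Z$ with $q$ nonzero components. As $P$ is good, we can place $\min\{L,K-q\}$ of the inputs $x_1,\ldots,x_L$ on distinct further subbands and set the others to $0$. Then \eqref{eq:sum} has $\min\{q+L,K\}$ nonzero components, which forces $q\leq J-L$. If $J<L$, this is already a contradiction.

In all remaining cases $Z$ is $d$-sparse, trivially so if $J=K$. Averaging the second moment of \eqref{eq:sum} over the i.i.d.\ inputs gives
\begin{align*}
	&\E[\|S_0\|^2|U=u]\\
	&\quad=L\,\E[\|X-\mu_u\|^2|U=u]+\E\|L\mu_u+Z\|^2\\
	&\quad\geq L\,\E[\|X-\mu_u\|^2|U=u]+L^2\rho(\mu_u).
\end{align*}
Averaging over $u$ yields $\Lambda\geq\lambda(P)$, although $P$ is good.
\end{proof}

\textit{The code.} Take $\gamma,\psi_0,\ldots,\psi_L$ from Lemma~\ref{lem:sep}. Fix sequences $u^n$ whose types tend to $P_U$. Draw $M=\lceil e^{nR}\rceil$ codewords $f(m)$ independently from $Q=\prod_iP_{X|U}(\cdot|u_i)$. For the rest of this section we drop the superscript $n$ from sequences and take $n$ large. Put
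\begin{align*}
	G(x,y)&=\max_l\frac1n\sum_ig_l(u_i,x_i,y_i),\\
	\Psi_j(x_0,\ldots,x_L,y)&=\frac1n\sum_i\psi_j(u_i,x_{0,i},\ldots,x_{L,i},y_i).
\end{align*}
A message $m$ is a \textit{candidate} if $G(f(m),y)>R+2\delta$. A candidate $m$ is put on the list if
\[
	\Psi_j(f(m_0),\ldots,f(m_L),y)>0
\]
for all $j$ and all candidates $m_0<\cdots<m_L$ with $m_j=m$. Since $\sum_j\Psi_j=0$, the list has at most $L$ entries.

\textit{Reduction to finitely many jamming sequences.} By the Lipschitz property, there is an $\varepsilon>0$ such that moving $y$ by at most $\varepsilon\sqrt n$ changes $G$ and the $\Psi_j$ by at most $\min\{\delta,\gamma/2\}$. Let $\mc N$ be a maximal $\varepsilon\sqrt n$-separated subset of $\mc J_\Lambda$. Comparing volumes gives $|\mc N|\leq e^{c_0n}$ with a constant $c_0$.

For each $s\in\mc N$ we will define a set of messages $\mc B_s$. Suppose that $m$ is sent and that the jamming sequence is within $\varepsilon\sqrt n$ of $s$. Then $m$ is on the list provided that $y=f(m)+s+N$ satisfies the following conditions:
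\begin{enumerate}
	\item[(i)] $G(f(m),y)>R+3\delta$.
	\item[(ii)] $G(f(m'),y)\leq R+\delta$ for all $m'\notin\mc B_s\cup\{m\}$.
	\item[(iii)] For every $j$, $\Psi_j>\gamma/2$ at $y$ whenever position $j$ holds $f(m)$ and the other positions hold codewords of messages from $\mc B_s$.
\end{enumerate}

\textit{Conditions (i) and (iii).} Let $\alpha_s(x)$ be the probability over the noise that $G(x,x+s+N)\leq R+3\delta$. For $w\in(\mc A^n)^L$, let $\alpha_{s,j,w}(x)$ be the probability that $\Psi_j\leq\gamma/2$ at $x+s+N$, with $x$ in position $j$ and $w$ in the other positions.

Draw $x$ from $Q$. By the adjustment, the letter distributions averaged over time are within distance $o(1)$ of $\Pi$ and of $\Pi_j$, respectively, uniformly in $s$ and $w$. So one of the averages defining $G$ has mean at least $R+4\delta-o(1)$, and $\Psi_j$ has mean at least $\gamma-o(1)$. By Hoeffding's inequality, all the functions $\alpha$ have $Q$-mean at most $1/n$.

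Another application of Hoeffding's inequality shows that, for each of them,
\begin{equation}\label{eq:alpha}
	\frac1M\sum_m\alpha(f(m))\leq\frac2n
\end{equation}
fails with probability at most $\exp(-2M/n^2)$. There are only $e^{O(n)}$ such functions. Thus with probability tending to one, \eqref{eq:alpha} holds for all of them.

\textit{Condition (ii).} Define
\[
	b_s(x,x')=\Prob[G(x',x+s+N)>R+\delta]
\]
and $a_s(x')=\sum_xQ(x)b_s(x,x')$. By Lemma~\ref{lem:first} and Markov's inequality, $Q\{x':G(x',y)>R+\delta\}\leq re^{-n(R+\delta)}$ for every $y$. The $Q$-mean of $a_s$ therefore obeys the same bound. Let
\[
	\mc B_s=\{m:a_s(f(m))>e^{-n\delta/2}\},\quad A_s=\sum_{m\notin\mc B_s}a_s(f(m)).
\]
Messages belong to $\mc B_s$ independently, each with probability at most $re^{-n(R+\delta/2)}$. Hence
\[
	\Prob[|\mc B_s|\geq\ell]\leq(2re^{-n\delta/2})^\ell.
\]
Fix an integer $\ell>2c_0/\delta$, so that this is $o(1/|\mc N|)$.

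Next, $A_s$ is a sum of independent terms in $[0,e^{-n\delta/2}]$, and its mean is at most $2re^{-n\delta}$. Since $e^t\leq1+2t$ on $[0,1]$, we get $\E\exp(e^{n\delta/2}A_s)\leq2$, and so
\[
	\Prob[A_s>1/n]\leq2\exp(-e^{n\delta/2}/n).
\]
Finally, we expose the codewords one at a time, as in \cite{CN88}. Put
\[
	D_m=\min\Bigl\{1,\sum_{m'<m,\;m'\notin\mc B_s}b_s(f(m),f(m'))\Bigr\}.
\]
Whether $m'\in\mc B_s$ depends only on $f(m')$. The conditional mean of $D_m$ given $f(1),\ldots,f(m-1)$ is therefore at most $A_s$. By Azuma's inequality, $\frac1M\sum_mD_m\leq A_s+1/n$ except with probability $\exp(-M/(2n^2))$. Reversing the order of the messages gives the same bound for $m'>m$.

So with probability tending to one, the following holds for all $s\in\mc N$: we have $|\mc B_s|<\ell$, and the probability that (ii) fails, averaged over $m$, is at most $4/n$.

\textit{Conclusion.} Since \eqref{eq:alpha} holds for all $w$, it applies to the at most $\ell^L$ tuples formed from $\mc B_s$. The average error is thus at most
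\[
	\bigl(6+2(L+1)\ell^L\bigr)/n.
\]
As $\E\|X\|^2<\Gamma$, with probability tending to one at least half of the codewords meet the power constraint. Deleting the others at most doubles the error and does not affect the rate. The direct part is proved.

\section{Proof of converse for Theorem 1}

The jammer will send a shifted sum of $L$ random codewords, as in \cite{HK}, but the shift now has to be sparse. The attack needs $L+1$ such sums to meet the power constraint simultaneously. Passing to a subcode for this purpose is an idea from \cite{ZJB}. We select the subcode by a variant of the energy increment argument known from regularity lemmas.

For $\mc M'\subset\mc M$, let $P_{\mc M'}$ be the input distribution in which $U$ is uniform on $\{1,\ldots,n\}$ and $X$ is the $U$-th letter of the codeword of an independent uniform message from $\mc M'$. Its power is at most $\Gamma$.

\begin{lem}\label{lem:subcode}
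For every $\eta>0$ there are $c>0$ and $M_0$, independent of $n$, with the following property. Every $(n,\Gamma,L)$-code with $|\mc M|\geq M_0$ and average error less than $c/(2L+2)$ has a subset $\mc M'\subset\mc M$ with $|\mc M'|\geq c|\mc M|$ and $\lambda(P_{\mc M'})\geq\Lambda-\eta$.
\end{lem}

\begin{proof}
We may assume $\theta<\infty$. Write $\xi(m)=f(m)/\sqrt n$, and let $\tau\in(0,1)$ be a constant to be fixed below. There is a set $\mc M_1$ of at least $|\mc M|/\lceil\Gamma/\tau\rceil$ messages on which $\|\xi\|^2$ varies by at most $\tau$.

For nonempty $\mc B\subset\mc M_1$, let $V(\mc B)=\E\|\xi-\E\xi\|^2\leq\Gamma$, the message being uniform on $\mc B$. Put $q=\lceil2\sqrt{\Gamma/\tau}\rceil+1$ and $\omega=\tau/(2\log q)$. Let $\mc M'$ minimize
\[
	V(\mc B)+\omega\log(|\mc M_1|/|\mc B|).
\]
Comparison with $\mc B=\mc M_1$ gives $|\mc M'|\geq c|\mc M|$, where $c=e^{-\Gamma/\omega}/\lceil\Gamma/\tau\rceil$.

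Given a unit vector $w$, split $\mc M'$ into at most $q$ cells $\mc B_l$, on each of which $\langle w,\xi\rangle$ varies by at most $\sqrt\tau$. Let $p_l=|\mc B_l|/|\mc M'|$. By minimality, $V(\mc M')-V(\mc B_l)\leq\omega\log(1/p_l)$. So the variance between the cells satisfies
\[
	V(\mc M')-\sum_lp_lV(\mc B_l)\leq\omega\log q=\tau/2.
\]
Within each cell, $\langle w,\xi\rangle$ has variance at most $\tau/4$, so its variance on $\mc M'$ is at most $\tau$. Hence the covariance matrix $\Sigma$ of $\xi$ on $\mc M'$ has all eigenvalues at most $\tau$, and $\operatorname{tr}\Sigma^2\leq\tau\Gamma$.

Let $\mu^n=(\mu_1,\ldots,\mu_n)$ be the mean codeword of $\mc M'$. Let $z_i$ agree with $-L\mu_i$ in $d$ components of largest modulus and vanish elsewhere. Draw $m_0,\ldots,m_L$ independently and uniformly from $\mc M'$, and put
\[
	s_j^n=z^n+\sum_{l\neq j}f(m_l)\qquad(0\leq j\leq L).
\]
These sequences lie in $\mc S^n$, because $L+d=J$ or $J=K$. The variable $W=\|s_0^n\|^2/n$ has mean $\lambda(P_{\mc M'})$. Let $\zeta_l=\xi(m_l)-\mu^n/\sqrt n$ and $b=((L-1)\mu^n+z^n)/\sqrt n$, so that $\|b\|^2\leq L^2\Gamma$. Up to an additive constant, $W$ equals
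\[
	\sum_{l=1}^L\|\xi(m_l)\|^2+2\sum_{1\leq l<l'\leq L}\langle\zeta_l,\zeta_{l'}\rangle+2\sum_{l=1}^L\langle\zeta_l,b\rangle.
\]
The summands of the three sums have variances at most $\tau^2$, $\tau\Gamma$ and $\tau L^2\Gamma$, respectively. Thus $\operatorname{Var}W\leq c_1\tau$, where $c_1$ depends only on $L$ and $\Gamma$. Fix $\tau$ such that $(L+1)c_1\tau/\eta^2\leq1/4$.

Suppose that $\lambda(P_{\mc M'})<\Lambda-\eta$. Let $\mc E$ be the event that $m_0,\ldots,m_L$ are distinct and all $s_j^n$ lie in $\mc J_\Lambda$. By Chebyshev's inequality, $\Prob[\mc E]\geq1/2$ if $M_0$ is large. The sequence $Y^n=f(m_j)+s_j^n+N^n$ is the same for all $j$, and on $\mc E$ its list misses some $m_j$. By symmetry,
\[
	\Prob[s_0^n\in\mc J_\Lambda,\ m_0\notin\varphi(Y^n)]\geq\frac1{2L+2}.
\]
As $s_0^n$ is independent of $m_0$, some fixed sequence in $\mc J_\Lambda$ causes an error of at least $1/(2L+2)$ on average over $\mc M'$. The average error of the whole code is then at least $c/(2L+2)$, a contradiction.
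\end{proof}

\textit{Zero capacity.} If $\Lambda>\theta\Gamma$, choose $\eta<\Lambda-\theta\Gamma$. By Lemma~\ref{lem:theta}, no subset as in Lemma~\ref{lem:subcode} exists. So the error of codes with at least $M_0$ messages is bounded away from zero.

If $L=1$ or $L=J<K$, then $\theta=L^2$ and $L\leq J$. For $\Lambda=\theta\Gamma$, every sum of $L$ codewords then lies in $\mc J_\Lambda$ by the triangle inequality. The last paragraph of the above proof applies with $\mc M'=\mc M$ and $z^n=0$, without any need for Chebyshev's inequality. This proves part 2 of the theorem.

\textit{The upper bound.} Let the noise be regular and $\Lambda<\theta\Gamma$. By the maximum entropy bound, the mutual information of an input of power at most $a$, with or without conditioning on $U$, does not exceed
\[
	\Phi(a)=\tfrac K2\log\bigl(2\pi e(a+\E\|N\|^2)\bigr)-h(N),
\]
even in the absence of jamming. Note that $p\,\Phi(\Gamma/p)\to0$ as $p\to0$.

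Consider codes of rate $R>0$ with vanishing average error, and fix a small $\eta>0$. For large $n$, take $\mc M'$ from Lemma~\ref{lem:subcode} and write $P=P_{\mc M'}$. Let $S$ be any jammer input admitted in the definition of $I(P,\Lambda-\eta)$. Since it depends on $n$, we truncate it at a fixed level $B$. Let $T$ be the indicator of $\|S\|>B$, let $S'=(1-T)S$, and let $p=\Prob[T=1]\leq\Lambda/B^2$. Denote the outputs under $S$ and $S'$ by $Y$ and $Y'$. As $T$ is conditionally independent of $X$ given $U$,
\begin{align*}
	I(X;Y'|U)&\leq I(X;Y'|U,T)\\
	&\leq I(X;Y|U,T)+p\,\Phi(\Gamma/p)\\
	&\leq I(X;Y|U)+H(T)+p\,\Phi(\Gamma/p).
\end{align*}
The sum of the last two terms is bounded by a number $\Delta(B)$ which does not depend on $n$ or $S$ and tends to $0$ as $B\to\infty$.

Let the jammer draw its letters independently, the $i$-th one distributed like $S'$ given $U=i$. By Chebyshev's inequality, the result lies outside $\mc J_\Lambda$ with probability at most $B^2\Lambda/(n\eta^2)$. So on the resulting memoryless channel, the error of the subcode $\mc M'$ tends to zero uniformly in $S$. Fano's inequality for lists gives
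\[
	(1-o(1))\log|\mc M'|\leq\log(2L)+nI(X;Y'|U).
\]
Taking the infimum over $S$, we obtain
\begin{equation}\label{eq:fano}
	R\leq I(P,\Lambda-\eta)+\Delta(B)+o(1).
\end{equation}

Now apply (c) with $t=\eta/(\theta\Gamma-\Lambda)$, or with $t=0$ if $\theta=\infty$. Then $\lambda(P_t)\geq\Lambda$, and so
\[
	F_L(\Gamma,\Lambda)\geq(1-t)I(P,\Lambda/(1-t)).
\]
The function $I(P,\cdot)$ is convex and nonincreasing with values in $[0,\Phi(\Gamma)]$. It is therefore Lipschitz on $[\Lambda/2,\infty)$ with constant $2\Phi(\Gamma)/\Lambda$. It follows that $I(P,\Lambda-\eta)\leq F_L(\Gamma,\Lambda)+O(\eta)$, uniformly in $n$. Letting $n\to\infty$, $B\to\infty$ and $\eta\to0$ in \eqref{eq:fano} gives $R\leq F_L(\Gamma,\Lambda)$. This completes the proof of Theorem 1.

\section{Proof of the corollary to Theorem 1}

A standard argument shows that $C_L\leq C_r$ always holds. Given a list code, embed $\lfloor|\mc M|/n\rfloor$ messages into $\mc M$ by a uniformly random injection known to sender and receiver. Decode to a list entry which lies in its image. The expected error exceeds that of the list code by at most $L/n$.

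\textit{Part 1.} Here the constraint on $\lambda$ is void, so $F_L\geq C_r$ by \eqref{eq:Cr}, and $C_L=C_r$. For the uniform bound, let $X$ be uniform on $\mc X_0$ and put
\[
	q=\min_k\sup_b\Prob[b-\sqrt\Gamma<N_k\leq b]>0.
\]
As $J<K$, every jammer input $S$ has a component with $\Prob[S_k=0]\geq1/K$. The probabilities of $\{Y_k\leq b\}$ under the inputs $0$ and $\sqrt\Gamma e_k$ differ by $\Prob[b-\sqrt\Gamma<S_k+N_k\leq b]$. So the two output distributions are at distance at least $q/K$, and one of them is at distance at least $q/(2K)$ from the distribution of $Y$. Pinsker's inequality gives, for every $\Lambda$,
\[
	C_L(\Gamma,\Lambda)\geq\frac{q^2}{2K^2(K+1)}.
\]

\textit{Part 2.} Let $\Lambda\leq L\Gamma$, and take any $P$ admitted in \eqref{eq:Cr}. For symmetric noise, $X$ and $-X$ give the same value of $I(P,\Lambda)$. By (b), we may assume that $X$ is symmetric. Mix its distribution with a small weight $t$ of the uniform distribution on $\pm ae_1$, choosing $a$ so that the power becomes exactly $\Gamma$. By (b), this costs at most a factor $1-t$. The new distribution has mean zero, so $\lambda=L\Gamma\geq\Lambda$. Hence $F_L\geq C_r$, and $C_L=C_r$.

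Now let $L\Gamma<\Lambda<\theta\Gamma$, so that $L\geq2$, and let the noise be regular as well. By \eqref{eq:lambda}, every $P$ admitted in $F_L$ satisfies
\[
	\Gamma\geq\E\|\mu_U\|^2\geq2a,\qquad a:=\frac{\Lambda-L\Gamma}{2L(L-1)}>0.
\]
The function $C_r(\cdot,\Lambda)$ is finite, nondecreasing and unbounded, and it is concave by \eqref{eq:Cr} and (b). So it is strictly increasing, and we can fix $B$ with
\begin{equation}\label{eq:gap}
	C_r(\Gamma-a,\Lambda)+\sup_{0<p\leq\Gamma/B}p\,\Phi(\Gamma/p)<C_r(\Gamma,\Lambda).
\end{equation}
Call $u$ \textit{heavy} if $\E[\|X\|^2|U=u]>B$, and \textit{light} otherwise. The heavy values have total probability $p\leq\Gamma/B$. To bound $I(P,\Lambda)$, we use only jammer inputs $S$ independent of $(U,X)$.

Suppose first that the heavy values contribute at least $a$ to $\E\|X\|^2$. Let $X'=X$ for light $U$ and $X'=0$ otherwise. Then $\E\|X'\|^2\leq\Gamma-a$ and
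\[
	I(X;Y|U)\leq I(X';X'+S+N)+p\,\Phi(\Gamma/p).
\]
So $I(P,\Lambda)$ is at most the left-hand side of \eqref{eq:gap}.

Otherwise the light values contribute at least $a$ to $\E\|\mu_U\|^2$. Let $\sigma$ be an independent uniform sign, $\tilde X=\sigma X$ and $\tilde Y=\tilde X+S+N$. The infimum of $I(\tilde X;\tilde Y)$ over $S$ is at most $C_r$. Since $\tilde X$ and $N$ are symmetric, convexity in the channel allows us to restrict it to symmetric $S$. For these,
\[
	I(X;Y|U)=I(\tilde X;\tilde Y|U,\sigma)\leq I(\tilde X;\tilde Y)-I(\sigma;\tilde Y|U).
\]
Given a light $u$ and $\sigma=\pm1$, the output $\tilde Y$ has mean $\pm\mu_u$ and second moment at most $B'=B+\Lambda+\E\|N\|^2$. If $v$ is the distance of these two conditional distributions, the Cauchy--Schwarz inequality gives $\|2\mu_u\|^2\leq2B'\cdot2v$. By Pinsker's inequality,
\[
	I(\sigma;\tilde Y|U=u)\geq v^2/2\geq\|\mu_u\|^4/(2B'^2).
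\]
Jensen's inequality now yields $I(P,\Lambda)\leq C_r-a^2/(2B'^2)$.

In both cases the gap to $C_r$ does not depend on $P$. Thus $0<C_L=F_L<C_r$.

\textit{Part 3.} Let $J=K$ be large, $\Gamma=1$ and $\Lambda=1-K^{-2}$. Let every $N_k$ have the density $e^{y-1}$ on $y\leq1$. This noise is regular and has mean zero, so $C_1=F_1>0$.

Here $\lambda(P)=\E\|X\|^2-\E\|\mu_U\|^2$, so every $P$ admitted in $F_1$ has $\E\|\mu_U\|^2\leq K^{-2}$. Let $A$ be the sum of the components of $X$. Then $\E|A|\leq1$ and $|\E A|\leq K^{-1/2}$, whence $\E[A]^+\leq(1+K^{-1/2})/2$.

Let $Q_0$ be the distribution of $N$, and let $Q_k$ arise from it by replacing $N_k$ with $2-N_k$. Put $Q=\frac12Q_0+\frac1{2K}\sum_{k=1}^KQ_k$. The density of $ae_k+N$ with respect to $Q$ is at most $2e^{-a}$ where $y_k<1$, and at most $2Ke^{a}$ where $y_k>1$. The latter event has probability at most $[a]^+$. So the divergence of this output from $Q$ is at most $\log2+|a|+[a]^+\log K$. Choosing $S=0$ and averaging over $X$ gives
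\[
	C_1\leq1+\log2+\tfrac12(1+K^{-1/2})\log K.
\]

For a lower bound on $C_r$, let $X=e_\kappa$ with $\kappa$ uniform. Any independent $S$ of power at most $1$ satisfies $\Prob[|S_\kappa|>0.1]\leq100/K$. Since $\Prob[N_k>0.2]=1-e^{-0.8}>0.55$, the event $\{Y_\kappa>1.1\}$ has probability at least $0.55-100/K$. For an independent copy $\kappa'$ of $\kappa$, the event $\{Y_{\kappa'}>1.1\}$ requires $\kappa'=\kappa$ or $S_{\kappa'}>0.1$, so it has probability at most $101/K$. By the data processing inequality and \eqref{eq:Cr},
\[
	C_r\geq\Bigl(0.55-\frac{100}K\Bigr)\log\frac K{101}-\log2.
\]
For large $K$ this exceeds the bound on $C_1$.

\section{Discussion}

With unique decoding and a jammer ignorant of the message, one forged codeword defeats the receiver, and one codeword fits into one subband per time slot. This is why the restriction to $J$ subbands does not show in the threshold of \cite{WP}. It becomes visible when the cheapest attack needs more subbands than the sender uses. A sum of $L$ codewords needs up to $L$ of them, cancelling its mean needs more, and moving a codeword halfway towards another needs two.

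For symmetric regular noise and $L=J<K$ with $L\geq2$, there are three regimes. Capacity equals $C_r$ for $\Lambda\leq L\Gamma$, it is positive but smaller for $L\Gamma<\Lambda<L^2\Gamma$, and it is zero from $L^2\Gamma$ on. Capacities strictly between zero and $C_r$ are known for finite constrained AVCs \cite{CN88}. Here they arise because the sender spends power on a bias which carries no information, but makes imitation more expensive.

Several questions remain. We have not decided the point $\Lambda=\theta\Gamma$ outside the cases named in Theorem 1, and we have proved the general upper bound $C_L\leq F_L$ only for regular noise. Theorem 2 determines when $C_{\max}$ is positive, but not its value. Its code for $J=1$ uses rare, strong pulses as $\Lambda$ approaches $\Gamma$, so a peak power constraint may lower the threshold. Finally, all our results assume that the receiver observes every subband.

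\end{document}
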